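# Input-Output Stability of Gradient Descent and Momentum Methods: Necessary and Sufficient Passivity Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moalemi and Forbes used the strong and weak passivity theorems to give sufficient conditions for input-output stability of gradient descent on functions with sector-bounded gradients. Here, both parts of their theorem are replaced by necessary and sufficient conditions for fixed-parameter linear first-order methods of any order. In dimension at least two, the whole loop is stable exactly when a transformed controller is strictly passive. A given input-output channel is stable exactly when this controller is passive and two polynomials vanish sufficiently fast where strictness fails. In dimension at least the order of the method, global convergence is characterized as well: it is equivalent to passivity together with an arithmetic nonresonance condition. The same condition characterizes stability of the whole loop for Lipschitz gradients. Exact thresholds follow for the heavy-ball, Nesterov, and triple momentum methods.

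## I. Introduction

A first-order optimization method can be viewed as a linear controller in feedback with the gradient of the objective [3], [4]. When the gradient lies in a sector $[m,L]$, classical stability tests then give guarantees that do not require convexity.

In [1, Theorem 3], gradient descent (GD) is proved to be $\ell_2$-stable for step sizes $\alpha<2/L$. At $\alpha=2/L$, one particular output is shown to be square summable when the two disturbances obey one particular linear relation. The approach is extended in [2] to two-step momentum methods with $m=0$. In [5], [6], the circle criterion gives open parameter regions in which momentum methods converge. All of these conditions are proved only to be sufficient.

Converse results are available for other uncertainty classes. These include arbitrary passive operators [7] and complex linear gains, as in the complexified Aizerman conjecture of Hinrichsen and Pritchard (see [8]). Neither class consists of gradients. For convex potentials, the Zames–Falb test is exact when all dimensions are allowed [9], and the heavy-ball (HB) method is analyzed in [10], [11]. Those results do not decide stability on the larger sector-bounded class.

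This paper determines when stability holds on the class of [1], including on the boundary of the passivity region. Its contributions are:

1. A converse of the strong passivity result, in which instability is produced by one fixed objective and one square-summable input.
2. An exact form of the weak passivity result, which identifies every stable channel of every method.
3. An exact criterion for global convergence, and for input-output stability with Lipschitz gradients. It is strictly weaker than the circle criterion.

Sufficiency in the first item is the classical circle criterion. Several proof devices are also borrowed. Interpolation by local perturbation of a quadratic is used in [13], and rotating orbits and their orthogonal sums are used in [9]–[11]. The observation that single-delay multipliers reach phases near $\pm\pi/2$ at irrational frequencies is from [12]. The homotopy argument is from [14].

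Section II sets up the problem, and Section III proves the main theorem. Sections IV and V apply it to specific methods, and Section VI concludes.

## II. Preliminaries

### A. Notation and Spaces

The sample of a signal $u$ at time $k\ge0$ is $u^k$. The truncation $u_T$ keeps the samples with $k<T$, and $\|u\|_{2T}=\|u_T\|_2$. The unit circle is $\mathbb T$, and $\mathbb C$ is identified with $\mathbb R^2$. A polynomial is Schur if all its roots satisfy $|z|<1$. For a proper rational function, $\|\cdot\|_{\mathcal H_2}\in[0,\infty]$ is the $\ell_2$ norm of its causal impulse response. The letter $K$ denotes finite constants that may change from line to line.

### B. Function Classes

Let $0\le m<L$, and set
$$c=\frac{L+m}{2},\qquad \rho=\frac{L-m}{2},\qquad \mathcal D=\{\lambda\in\mathbb C:|\lambda-c|\le\rho\}.$$
The class $\mathcal S_{m,L}$ consists of the $C^1$ functions $f:\mathbb R^n\to\mathbb R$ that have a point $x^*$ with
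$$\|\nabla f(x)-c(x-x^*)\|\le\rho\|x-x^*\|\quad\text{for all }x .$$
Squaring gives the sector inequality of [1]. The point $x^*$ is a global minimizer, unique if $m>0$. With the normalization $x^*=0$ and $f(0)=0$, membership means
$$f(x)=\tfrac c2\|x\|^2+\rho\,g(x),\qquad g(0)=0,\qquad \|\nabla g(x)\|\le\|x\|. \tag{1}$$
The subclass $\mathcal S^{\rm Lip}_{m,L}$ contains the functions whose gradient is Lipschitz, with any constant.

### C. Control Interpretation of First-Order Methods

A *method* of order $d$ is a minimal real single-input single-output realization $(A,B,C)$, applied to each of the $n$ coordinates. Its transfer function is $G=q/p$, where $p(z)=\det(zI-A)$, $\deg q<d$, and $p,q$ are coprime. It is assumed that $p(1)=0$, which permits the shift to $x^*=0$. As in [1], the loop is
$$
\begin{aligned}
\xi^{k+1}&=A\xi^k+Bu_1^k, & y_1^k&=C\xi^k, & u_1&=r_1-y_2,\\
y_2^k&=\nabla f(u^k), & u&=r_2+y_1 .
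\end{aligned}\tag{2}
$$
GD has $p=z-1$ and $q=\alpha$.

**Definition 1 (Channel).** A channel is given by real polynomials $R_1,R_2,E_1,E_2$ in $z^{-1}$, acting as filters initially at rest. Its input $w$ and output $e$ satisfy
$$r_1=R_1w,\qquad r_2=R_2w,\qquad e=E_1y_1+E_2u_1 .$$
To exclude degenerate cases, neither of the following may vanish identically:
$$a=qR_1+pR_2,\qquad b=qE_1+pE_2 .$$

The channel in [1, Theorem 3-ii] is $(R_1,R_2)=(E_1,E_2)=(1,\alpha/2)$.

**Definition 2 (Stability).** Fix $f$. The loop is *$\ell_2$-stable* if $r_1,r_2\in\ell_2$ implies $y_1,y_2\in\ell_2$. A channel is *$\ell_2$-stable* if $w\in\ell_2$ implies $e\in\ell_2$. The method is *globally convergent* if $r_1=r_2=0$ implies $\xi^k\to0$. Each property is required for every $\xi^0$. No gain bound is assumed.

### D. Passivity and Resonance

Define
$$\chi=p+cq,\qquad M=-\frac{\rho q}{\chi},\qquad \lambda(z)=-\frac{p(z)}{q(z)},$$
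$$\psi=|\chi|^2-\rho^2|q|^2=\operatorname{Re}\big[(p+Lq)\overline{(p+mq)}\big].$$
By coprimeness, $\psi(z)\le0$ holds exactly when $q(z)\neq0$ and $\lambda(z)\in\mathcal D$.

**Definition 3 (Passivity).** A method is *passive* if $\psi(z)\ge0$ for all $|z|\ge1$. Its *contact set* is then $Z=\{z\in\mathbb T:\psi(z)=0\}$. It is *strictly passive* if, in addition, $Z$ is empty.

Equivalently, the loop-transformed controller $H=(1+LG)/(1+mG)$ is positive real. Strict passivity is the circle criterion. If $p+mq$ is Schur, the minimum principle for $\operatorname{Re}H$ shows that it suffices to check $\psi\ge0$ on $\mathbb T$.

On $\mathbb T$, $\psi$ is a trigonometric polynomial of degree at most $d$, and $\psi(1)=mLq(1)^2$. For $m>0$, a passive method therefore has at most $d$ contact points, each a zero of even order at most $2d$.

**Definition 4 (Resonance).** For a passive method, let $Z_+=\{z\in Z:\operatorname{Im}\lambda(z)\ge0\}$. The method is *resonant* if some nonempty finite product of elements of $Z_+$, with repetitions allowed, equals $1$.

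If $\lambda(z)$ is real at a contact point, then $z,\bar z\in Z_+$ and the method is resonant. Hence, for a nonresonant method, $Z$ is the disjoint union of $Z_+$ and its conjugate.

Set $v^k=\nabla g(u^k)$, so that $y_2=cu+\rho v$ and $\|v^k\|\le\|u^k\|$. Then (2) becomes
$$\xi^{k+1}=(A-cBC)\xi^k+B(r_1^k-cr_2^k-\rho v^k),\qquad u^k=C\xi^k+r_2^k. \tag{3}$$
For a channel, with $u_\xi,e_\xi$ denoting the responses of (3) to $\xi^0$ alone,
$$u=u_\xi+\frac a\chi w+Mv,\qquad e=e_\xi+\frac b\chi\big((R_1-cR_2)w-\rho v\big). \tag{4}$$

For a passive method, $\chi$ is Schur and $|M|\le1$ on $\mathbb T$. Since the realization is minimal, the nonstrict Kalman–Yakubovich–Popov lemma gives the following. Positive definiteness comes from observability and the stability of $A-cBC$.

**Lemma 1 (Bounded real lemma [15]).** *For a passive method, there is a positive definite quadratic form $V$ such that (3), with $r_1=r_2=0$ and arbitrary $v$, satisfies*
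$$V(\xi^{k+1})-V(\xi^k)\le\|v^k\|^2-\|u^k\|^2 .$$

## III. Main Contribution

### A. Stable Channels

The condition that decides whether a channel is stable is
$$|a(z)|^2+|b(z)|^2\le K\psi(z)\quad\text{for some }K\text{ and all }z\in\mathbb T. \tag{5}$$

**Lemma 2.** *If the method is passive and (5) holds, then $\|e\|_2\le K(\|\xi^0\|+\|w\|_2)$, with $K$ independent of $n$ and of $f\in\mathcal S_{m,L}$.*

*Proof.* For any $v\in\ell_2$, let
$$\mathcal N(v)^2=\|v\|_2^2-\|Mv\|_2^2=\frac1{2\pi}\int_0^{2\pi}\frac{\psi}{|\chi|^2}\|\hat v\|^2\,d\omega .$$
Summing Lemma 1 gives $\|u_\xi+Mv\|_2^2\le V(\xi^0)+\|v\|_2^2$. Hence $2\langle u_\xi,Mv\rangle\le V(\xi^0)+\mathcal N(v)^2$. Applying this to all real multiples of $v$ yields
$$|\langle u_\xi,Mv\rangle|\le V(\xi^0)^{1/2}\mathcal N(v).$$
Parseval's identity, $|M|\le1$, and (5) give
$$|\langle (a/\chi)w,Mv\rangle|\le K\|w\|_2\,\mathcal N(v),\qquad \|(b/\chi)v\|_2\le K\mathcal N(v).$$

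Now let $v$ be the closed-loop signal. Put $u_0=u_\xi+(a/\chi)w$ and $s=\|\xi^0\|+\|w\|_2$. Causality and the sector bound imply $\|v_T\|_2\le\|u_0+Mv_T\|_2$. Therefore
$$\mathcal N(v_T)^2\le\|u_0\|_2^2+2\langle u_0,Mv_T\rangle\le Ks^2+Ks\,\mathcal N(v_T),$$
and $\mathcal N(v_T)\le Ks$. By (4) and causality, $\|e\|_{2T}\le Ks$ for every $T$. ∎

The converse requires objectives with prescribed gradients. The next lemma allows these gradients to lie on the boundary of the sector.

**Lemma 3.** *Let $\Sigma\subset\mathbb R^n\setminus\{0\}$ be a finite set or a compact smooth submanifold without boundary. Let $h$ be smooth near $\Sigma$, with $h(x)=0$ and $\|\nabla h(x)\|\le\|x\|$ on $\Sigma$. Then there is a function $g$ as in (1) that has a Lipschitz gradient, is supported arbitrarily close to $\Sigma$, and satisfies $\nabla g=\nabla h$ on $\Sigma$.*

*Proof.* Let $\delta(x)$ be the distance to $\Sigma$, and let $\phi(s)=\max(1-s,0)^2$. For small $\epsilon>0$, set $g=h\,\phi(\delta/\epsilon)$, extended by zero. Since $g-h=O(\delta^2)$, the gradients agree on $\Sigma$. Off $\Sigma$, in a tubular neighborhood,
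$$\nabla g=\phi(\delta/\epsilon)\nabla h+\epsilon^{-1}\phi'(\delta/\epsilon)\,h\nabla\delta .$$
Here $h=O(\delta)$ and $\nabla^2\delta=O(1/\delta)$. Thus $h\nabla\delta$ tends to zero at $\Sigma$ and has a bounded derivative off $\Sigma$. It follows that $\nabla g$ is Lipschitz.

For $0<\delta<\epsilon$, write $x=x_0+\delta\mathbf n$, where $x_0$ is the nearest point of $\Sigma$ and $\mathbf n=\nabla\delta(x)$. With $s=\delta/\epsilon$, Taylor expansion gives
$$\nabla g(x)=\big[\phi(s)I+s\phi'(s)\mathbf n\mathbf n^{\mathsf T}\big]\nabla h(x_0)+O(\delta),$$
uniformly in $\epsilon$. The eigenvalues of the bracket are $(1-s)^2$ and $(1-s)(1-3s)$. Both have modulus at most $1-s/2$. Hence, for sufficiently small $\epsilon$,
$$\|\nabla g(x)\|\le\Big(1-\frac{\delta}{2\epsilon}\Big)\|x_0\|+K\delta\le\|x_0\|-\delta\le\|x\|.\qquad ∎$$

**Remark 1.** Suppose that $\|v^k\|\le\|u^k\|$, that the nonzero $u^k$ are distinct, and that the sequence is finite or $u^k\to0$. Apply Lemma 3 at each nonzero $u^k$, with $h(x)=\langle v^k,x-u^k\rangle$, using disjoint balls of radius at most $\|u^k\|/3$. The sum $g$ is locally finite away from $0$. It satisfies $\|\nabla g(x)\|\le\|x\|$ and $|g(x)|\le\|x\|^2/2$, so it is also $C^1$ at $0$. Thus one $f\in\mathcal S_{m,L}$ has $\nabla f(u^k)=cu^k+\rho v^k$ for all $k$.

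A *gain sequence* is a sequence of real matrices $\Gamma_k$ with $\|\Gamma_k-cI\|\le\rho$. It defines a linear loop through $y_2^k=\Gamma_ku^k$. Stability for each separate objective forces a bound that is uniform over all these loops.

**Lemma 4.** *Let $n\ge1$, and let a channel be $\ell_2$-stable for every $f\in\mathcal S_{m,L}$. Then there is $\gamma<\infty$ such that $\|e\|_{2T}\le\gamma\|w\|_{2T}$, from rest, for all gain sequences, inputs, and $T$.*

*Proof.* *Step 1: a stabilizing gain.* For a constant scalar gain $\lambda$,
$$u=\frac{a}{p+\lambda q}\,w,\qquad e=\frac{b\,(R_1-\lambda R_2)}{p+\lambda q}\,w .$$
At a root $z$ of $p+\lambda q$ with $|z|\ge1$, one has $\lambda=\lambda(z)$ and $R_1-\lambda R_2=a/q$. Stability for $f=\lambda\|x\|^2/2$ therefore forces $a(z)b(z)=0$. This is possible for only finitely many $\lambda$. Fix $\lambda_0\in(m,L)$ such that $p+\lambda_0q$ is Schur.

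*Step 2: concatenation.* An *experiment* is a run from rest with a finitely supported input and with gains eventually equal to $\lambda_0I$. Its state, including the filter states, decays exponentially.

Suppose no $\gamma$ exists. Then, for each $j$, some experiment has $\|e\|_2=1$ and $\|w\|_2\le2^{-j}$. Replace it by $N_j$ copies scaled by $N_j^{-1/2}$, with $N_j$ so large that $\sup_k\|u^k\|\le1/j$ in each copy. Relabeling gives experiments $i=1,2,\dots$ with
$$\sum_i\|w_{(i)}\|_2^2<\infty,\qquad \sum_i\|e_{(i)}\|_2^2=\infty,\qquad \sup_k\|u^k_{(i)}\|\to0 .$$

Let $K_i\ge1$ bound the $\ell_2$ norm of the unforced response $(u,e)$ from any unit state, under the gains of experiment $i$. Choose a duration $T_i$ by which its input has ended and half of its output energy has appeared. Enlarge $T_i$ until its final state and its transition matrix both have norm at most $2^{-i}/K_{i+1}$.

Run the experiments consecutively for these durations. The state norms $s_i$ at the starts of the stages satisfy
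$$s_1=0,\qquad s_{i+1}\le2^{-i}(1+s_i)/K_{i+1}.$$
Thus $s_i\le1$ and $K_{i+1}s_{i+1}\le2^{1-i}$, so the inherited states change $(u,e)$ only by an $\ell_2$ signal. Consequently,
$$w\in\ell_2,\qquad e\notin\ell_2,\qquad u^k\to0 . \tag{6}$$
The bounds on the transition matrices also show that the response $(u,e)$ of this linear loop to any single input impulse lies in $\ell_2$.

*Step 3: realization by one objective.* Let $k_0$ be the index of the first nonzero impulse-response coefficient of $a/p$. Since $G$ is strictly proper, $u^k=0$ for $k<k_0$. Moreover, $w^k$ enters $u^{k+k_0}$ through this nonzero coefficient and affects no earlier sample of $u$.

Perturb $w^0,w^1,\dots$ in turn so that each $u^{k+k_0}$ is nonzero and differs from all earlier samples. The $k$th perturbation can be so small that it changes $(w,u,e)$ by at most $2^{-k}$ in $\ell_2$. Then (6) persists. By Remark 1, the resulting trajectory is generated by a single $f\in\mathcal S_{m,L}$, a contradiction. ∎

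Changing the gain at a single instant now separates the requirements on the input and the output.

**Lemma 5.** *If $n\ge2$ and a channel is $\ell_2$-stable for every $f\in\mathcal S_{m,L}$, then the method is passive and (5) holds.*

*Proof.* Restrict all signals to a plane, where multiplication by any $\lambda\in\mathcal D$ is an admissible gain. Choose $\lambda'\in\mathcal D$ with $|\lambda'-\lambda|\ge\rho$. Compare the constant gain $\lambda$ with the sequence that uses $\lambda'$ at time $t$ only.

The two loops have the same $u^t$. Their outputs differ by $(\lambda-\lambda')u^t$ times the delayed impulse response of $b/(p+\lambda q)$. By Lemma 4, this difference has norm at most $2\gamma\|w\|_2$. Taking the supremum over $t$ and unit inputs gives
$$\Big\|\frac a{p+\lambda q}\Big\|_{\mathcal H_2}\Big\|\frac b{p+\lambda q}\Big\|_{\mathcal H_2}\le\frac{2\gamma}\rho .$$
The first nonzero impulse-response coefficient of each factor does not depend on $\lambda$. Each factor is therefore bounded away from zero, and so
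$$\Big\|\frac a{p+\lambda q}\Big\|^2_{\mathcal H_2}+\Big\|\frac b{p+\lambda q}\Big\|^2_{\mathcal H_2}\le K\quad\text{for all }\lambda\in\mathcal D. \tag{7}$$

If $\psi(z)<0$ for some $|z|\ge1$, then $z$ can be moved slightly so that also $a(z)\ne0$. The choice $\lambda=\lambda(z)$ makes $z$ a pole in (7), which is impossible. Hence the method is passive.

For $0<s<1$ and $z\in\mathbb T$, expansion in a geometric series gives
$$\frac1{2\pi}\int_0^{2\pi}\frac{d\theta}{|\chi+s\rho e^{i\theta}q|^2}=\frac1{|\chi|^2-s^2\rho^2|q|^2}.$$
Average (7) over $\lambda=c+s\rho e^{i\theta}$ and let $s\uparrow1$. By monotone convergence, $(|a|^2+|b|^2)/\psi$ is integrable on $\mathbb T$. An integrable ratio of trigonometric polynomials has no poles on $\mathbb T$, so it is bounded. This is (5). ∎

### B. The Role of Resonance

Throughout this subsection, $m>0$. At a contact point $z$, the linear field $x\mapsto\lambda(z)x$ sustains a rotation. A nonreal gain is not a gradient, however. Resonance decides whether a gradient can sustain a combination of these rotations.

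**Lemma 6.** *Let $n\ge\max\{2,d\}$. If the method is not passive, or is passive and resonant, then some $f\in\mathcal S^{\rm Lip}_{m,L}$ has an unforced trajectory with $y_1^k\not\to0$.*

*Proof.* If $p+\lambda q$ is not Schur for some $\lambda\in[m,L]$, take $f=\lambda\|x\|^2/2$. Otherwise, $\chi$ is Schur, and $\lambda(z)$ is nonreal at every $z\in\mathbb T$ with $\psi(z)\le0$.

In that case there are distinct $z_1,\dots,z_s\in\mathbb T$ and positive integers $\nu_j$ such that, with $\lambda_j=\lambda(z_j)$,
$$\prod_jz_j^{\nu_j}=1,\qquad \lambda_j\in\mathcal D,\qquad \operatorname{Im}\lambda_j>0,\qquad 2s\le n .$$
For a resonant method, this follows from Definition 4 and $|Z|\le d$. For a method that is not passive, the maximum principle gives $|M|>1$ on an arc of $\mathbb T$. Take $s=1$, and let $z_1$ be a root of unity in this arc or in its conjugate.

Set $\mu_j=(\lambda_j-c)/\rho$ and $t_j=(\nu_j/\operatorname{Im}\mu_j)^{1/2}$. In $\mathbb C^s\subset\mathbb R^n$, consider the compact submanifold
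$$\Sigma=\Big\{x:\ |x_j|=t_j\text{ for all }j,\ \ \prod_j(x_j/t_j)^{\nu_j}=1\Big\}$$
and the function
$$h(x)=\frac12\sum_j(\operatorname{Re}\mu_j)\big(|x_j|^2-t_j^2\big)+\sin\Big(\sum_j\nu_j\arg x_j\Big).$$
This function is single-valued and smooth near $\Sigma$, and it vanishes on $\Sigma$. The gradient of $\arg x_j$ is $ix_j/|x_j|^2$, so $\nabla h(x)=(\mu_jx_j)_j$ on $\Sigma$. Since $|\mu_j|\le1$, Lemma 3 gives $f\in\mathcal S^{\rm Lip}_{m,L}$ with $\nabla f(x)=(\lambda_jx_j)_j$ on $\Sigma$.

Choose $\zeta_j$ with $(A-\lambda_jBC)\zeta_j=z_j\zeta_j$ and $C\zeta_j=1$, as observability permits. The points $(t_jz_j^k)_j$ remain in $\Sigma$. Hence $\xi^k=(t_jz_j^k\zeta_j)_j$ is an unforced trajectory, and $\|y_1^k\|$ is a positive constant. ∎

Without resonance, a suitable delay advances all the rotations slightly in the same direction.

**Lemma 7.** *Let the method be passive and nonresonant, with $Z_+=\{z_1,\dots,z_s\}$. There are $\vartheta_1,\dots,\vartheta_s>0$ such that, for every real $t$, the point $(e^{it\vartheta_j})_j$ lies in the closure of $\{(z_j^N)_j:N\ge1\}$.*

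*Proof.* Let $\mathcal L=\{\nu\in\mathbb Z^s:\prod_jz_j^{\nu_j}=1\}$, with real span $W$. Kronecker's theorem [16, Ch. III] states that the closure in question is
$$\Big\{\zeta\in\mathbb T^s:\ \prod_j\zeta_j^{\nu_j}=1\text{ for all }\nu\in\mathcal L\Big\}.$$
It thus suffices to find a strictly positive vector $\vartheta\in W^\perp$.

If $W$ met the standard simplex, the intersection would be a rational polytope and would contain a rational point. A positive integer multiple of that point would lie in $\mathcal L$, giving a resonance. Therefore $W$ and the simplex are disjoint. Strictly separating them gives $\vartheta$. ∎

**Lemma 8.** *Let the method be passive and nonresonant, and let $\nabla g$ in (1) be $\Lambda$-Lipschitz. Then*
$$\|y_1\|_2+\|y_2\|_2\le K\big(\|\xi^0\|+\|r_1\|_2+\|r_2\|_2\big),$$
*where $K$ depends only on the method, $m$, $L$, and $\Lambda$.*

*Proof.* Extend signals by zero to negative times. For $N\ge1$ and $\tau\ge0$, define the bounded quadratic form
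$$Q(u,v)=\sum_{k\in\mathbb Z}\Big[\frac\Lambda2\|u^{k+N}-u^k\|^2-\langle v^k,u^{k+N}-u^k\rangle\Big]+\tau\big(\|u\|_2^2-\|v\|_2^2\big).$$
If $u\in\ell_2$ and $v^k=\nabla g(u^k)$, each bracket is at least $g(u^k)-g(u^{k+N})$. The series $\sum_kg(u^k)$ converges absolutely, so $Q(u,v)\ge0$.

On the other hand, $Q(Mv,v)$ has Fourier symbol $\pi_N-\tau(1-|M|^2)$, where
$$\pi_N(z)=\frac\Lambda2|z^N-1|^2|M(z)|^2-\operatorname{Re}\big[(z^N-1)M(z)\big].$$
At $z_j\in Z_+$, one has $M(z_j)=\bar\mu_j$, where $\mu_j=(\lambda(z_j)-c)/\rho$ has modulus one and positive imaginary part. If $z_j^N=e^{i\theta_j}$, then
$$\pi_N(z_j)=\pi_N(\bar z_j)=(1-\cos\theta_j)(\Lambda+\operatorname{Re}\mu_j)-\sin\theta_j\operatorname{Im}\mu_j .$$
By Lemma 7, $N$ can be chosen so that all $\theta_j$ are small and positive. Then $\pi_N<0$ on $Z$. Since $1-|M|^2>0$ on $\mathbb T\setminus Z$, compactness gives $\tau,\epsilon>0$ with $Q(Mv,v)\le-\epsilon\|v\|_2^2$ for all $v\in\ell_2$.

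By (3), $u=u_0+Mv$ with $\|u_0\|_2\le K(\|\xi^0\|+\|r_1\|_2+\|r_2\|_2)$. Every square-summable solution therefore satisfies
$$0\le Q(u,v)\le-\epsilon\|v\|_2^2+K\|u_0\|_2\big(\|u_0\|_2+\|v\|_2\big),$$
and hence $\|v\|_2\le K\|u_0\|_2$.

To remove the summability assumption, replace $g$ by $tg$ with $0<t<1$. Then $\|v\|_{2T}\le t(\|u_0\|_2+\|v\|_{2T})$, so the solution lies in $\ell_2$. The bound just proved applies with $K$ independent of $t$. Each sample is continuous in $t$, so Fatou's lemma extends the bound to $t=1$. The claim follows from (3), since $\chi$ is Schur. ∎

For convergence alone, continuity of the gradient is enough.

**Lemma 9.** *A passive nonresonant method is globally convergent for every $f\in\mathcal S_{m,L}$.*

*Proof.* By Lemma 1, every unforced trajectory is bounded. The real filter $F(z)=\prod_{\zeta\in Z}(1-\zeta z^{-1})^d$ satisfies $|F|^2\le K\psi$ on $\mathbb T$. Apply Lemma 2 with $w=0$, $(R_1,R_2)=(F,0)$, and $(E_1,E_2)$ equal to $(F,0)$ or $(0,F)$. It follows that $Fu$ and $Fy_2$ tend to zero.

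Start a new trajectory at any limit point of $\xi^k$, and denote its signals by $\tilde u$ and $\tilde y^k=\nabla f(\tilde u^k)$. By continuity, both are bounded and obey the linear recurrence defined by $F$. Boundedness excludes polynomial factors in the solutions of this recurrence. The difference equation $p\tilde u=-q\tilde y$ then gives
$$\tilde u^k=\sum_j\operatorname{Re}(x_jz_j^k),\qquad \tilde y^k=\sum_j\operatorname{Re}(\lambda_jx_jz_j^k),$$
where $z_j$ ranges over $Z_+$, $\lambda_j=\lambda(z_j)$, and $x_j\in\mathbb C^n$.

Let $\varpi$ be a continuous nondecreasing modulus of continuity of $\nabla f$ on a ball containing this orbit. With $\delta_N=\sum_j\|x_j\|\,|z_j^N-1|$,
$$\big|f(\tilde u^{k+N})-f(\tilde u^k)-\langle\tilde y^k,\tilde u^{k+N}-\tilde u^k\rangle\big|\le\delta_N\varpi(\delta_N).$$
Take the long-run average over $k$. The function values telescope. The cross terms vanish because the points $z_j,\bar z_j$ are all distinct. Thus
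$$\Big|\frac12\sum_j\|x_j\|^2\operatorname{Re}\big[\bar\lambda_j(z_j^N-1)\big]\Big|\le\delta_N\varpi(\delta_N).$$
By Lemma 7, each $z_j^N$ may be replaced by $e^{it\vartheta_j}$ on both sides. Dividing by $t$ and letting $t\downarrow0$ gives
$$\sum_j\|x_j\|^2\,\vartheta_j\operatorname{Im}\lambda_j=0 .$$
All the weights are positive, so every $x_j$ vanishes. By observability, the limit point is zero. Hence $\xi^k\to0$. ∎

### C. The Stability Theorem

**Theorem 1.** *Consider the loop (2) for a method of order $d$, with $0\le m<L$ and $n\ge2$.*

*i) The loop is $\ell_2$-stable for every $f\in\mathcal S_{m,L}$ if and only if the method is strictly passive.*

*ii) A channel is $\ell_2$-stable for every $f\in\mathcal S_{m,L}$ if and only if the method is passive and (5) holds.*

*iii) If $m>0$ and $n\ge d$, the following are equivalent:*

- *(a) the method is passive and nonresonant;*
- *(b) the loop is $\ell_2$-stable for every $f\in\mathcal S^{\rm Lip}_{m,L}$;*
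- *(c) the method is globally convergent for every $f\in\mathcal S_{m,L}$.*

*In each part, the stated condition on the method is sufficient for every $n\ge1$. The resulting gains are finite and independent of $n$ and $f$, except through the Lipschitz constant in iii).*

*Proof.* Part ii) combines Lemmas 2 and 5.

For i), strict passivity gives $\max_{\mathbb T}|M|<1$, and the small-gain estimate applies to (3). Conversely, apply ii) to $r_1=w$, $r_2=0$, $e=y_1$, for which $a=b=q$. Since $q\ne0$ on $Z$, condition (5) forces $Z$ to be empty.

In iii), Lemmas 8 and 9 show that (a) implies (b) and (c). If (a) fails, Lemma 6 refutes both. ∎

## IV. Discussion and Extensions

### A. Gradient Descent

**Corollary 1.** *Consider GD with $\alpha>0$, $0<m<L$, and $n\ge1$. A channel is $\ell_2$-stable for every $f\in\mathcal S_{m,L}$ if and only if either $\alpha<2/L$, or*
$$\alpha=2/L,\qquad R_1(-1)=LR_2(-1),\qquad E_1(-1)=LE_2(-1).$$

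*Proof.* The set $\{\psi\le0\}$ is the disk with diameter $[1-\alpha L,1-\alpha m]$. Hence GD is strictly passive for $\alpha<2/L$ and is not passive for $\alpha>2/L$. At $\alpha=2/L$ it is passive, and $\psi=(m/L)|z+1|^2$ on $\mathbb T$. Condition (5) then reads $a(-1)=b(-1)=0$, so Theorem 1 settles $n\ge2$.

For $n=1$, the derivation of (7) still applies to real $\lambda\in[m,L]$. This excludes $\alpha>2/L$. At $\alpha=2/L$, the choice $\lambda=L$ forces $a(-1)=b(-1)=0$. ∎

Theorem 1 thus contains both parts of [1, Theorem 3]. The case $m=L$ is covered because $\mathcal S_{L,L}\subset\mathcal S_{L/2,L}$. At $\alpha=2/L$, the channel used in [1] is, up to scaling, the only stable channel with constant filters. In particular, the restriction $r_2=(\alpha/2)r_1$ imposed there cannot simply be dropped.

### B. Momentum Methods

The recursion
$$x^{k+1}=x^k+\beta(x^k-x^{k-1})-\alpha\nabla f\big(x^k+\eta(x^k-x^{k-1})\big)$$
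has $p=(z-1)(z-\beta)$ and $q=\alpha((1+\eta)z-\eta)$. Both initial iterates are arbitrary. The HB method has $\eta=0$.

Let $m>0$, $\kappa=L/m$, and $\bar\beta=(\sqrt\kappa-\sqrt{\kappa-1})^2$. For $0\le\beta\le\bar\beta$, the range $\alpha<2(1+\beta)/L$ in [5, Theorem 3] is already sharp on quadratics. For larger $\beta$, that theorem proves convergence when $\alpha<\bar\alpha$, where
$$\bar\alpha=\frac{2(1-\beta)^2}{(1+\beta)(L+m)-4\sqrt{\beta mL}} .$$

**Corollary 2.** *Let $n\ge2$, $\alpha>0$, and $\bar\beta<\beta<1$. Define $\omega_0\in(0,\pi)$ by*
$$\cos\omega_0=1-\frac{\bar\alpha\sqrt{mL}}{2\sqrt\beta}.$$
*The HB loop is $\ell_2$-stable for every $f\in\mathcal S_{m,L}$ if and only if $\alpha<\bar\alpha$. Global convergence on $\mathcal S_{m,L}$ and $\ell_2$-stability on $\mathcal S^{\rm Lip}_{m,L}$ each hold if and only if*
$$\alpha<\bar\alpha,\qquad\text{or}\qquad \alpha=\bar\alpha\ \text{ and }\ \omega_0/\pi\notin\mathbb Q .$$

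*Proof.* For $z=e^{i\omega}$ and $t=1-\cos\omega$, one has $p/z=-(1+\beta)t+i(1-\beta)\sin\omega$. Therefore
$$\psi=\big(2\sqrt\beta\,t-\alpha\sqrt{mL}\big)^2+2(1-\beta)^2(1-\alpha/\bar\alpha)\,t .$$
Put $X=(1+\beta)/(2\sqrt\beta)$ and $Y=(L+m)/(2\sqrt{mL})$. The assumption on $\beta$ says that $1<X<\sqrt\kappa$. Hence $X+1/X<2Y$, and
$$t_0:=\frac{\bar\alpha\sqrt{mL}}{2\sqrt\beta}=\frac{X^2-1}{XY-1}\in(0,2). \tag{8}$$

For $\alpha\le\bar\alpha$, (8) gives $\alpha m<4\sqrt\beta<2(1+\beta)$, so $p+mq$ is Schur. The method is therefore strictly passive for $\alpha<\bar\alpha$. At $\alpha=\bar\alpha$ it is passive, with $Z=\{e^{\pm i\omega_0}\}$. Since $\operatorname{Im}\lambda(e^{i\omega})=-(1-\beta)\sin\omega/\alpha$, the set $Z_+$ is $\{e^{-i\omega_0}\}$. Resonance thus means $\omega_0/\pi\in\mathbb Q$.

For $\alpha>\bar\alpha$, let $t_1=\alpha\sqrt{mL}/(2\sqrt\beta)$. If $t_1\le2$, then $\psi<0$ at $t=t_1$. Otherwise, $\alpha>4\sqrt{\beta/(mL)}>2(1+\beta)/L$, and $p+\lambda q$ has a root below $-1$ for some $\lambda\in(m,L)$. Passivity fails in both cases. Theorem 1 completes the proof. ∎

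By (8), $\omega_0$ is a continuous, finite-to-one function of $\beta$. Convergence at $\alpha=\bar\alpha$ therefore fails for a countably infinite set of momenta and holds for all the others. The convergence region is consequently not semialgebraic. By the Tarski–Seidenberg theorem, no linear matrix inequality of fixed size, with data semialgebraic in $(\alpha,\beta)$, describes it exactly.

Theorem 1-ii) also applies when $m=0$. The channel from $r_2$ to $-y_2$ studied in [2] has $a=b=p$, and $\psi=|p|^2(1+L\operatorname{Re}G)$. Its stability therefore requires $\inf\operatorname{Re}G>-1/L$ on $\mathbb T$, away from the poles. The feedthrough $D$ in [2, Theorem 2] equals either $-G(-1)$ or $-\lim_{\omega\to0}\operatorname{Re}G(e^{i\omega})$. The condition $D<1/L$ of that theorem is thus also necessary for $\ell_2$-stability of this channel.

### C. Extension to Exact Gains

A separation argument, in the spirit of the lossless S-procedure [17], also identifies the worst-case gain. For $z\in\mathbb T$ and $\hat v,\hat w\in\mathbb C$, let $\hat u,\hat e$ be given by (4) without the free responses.

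**Proposition 1.** *Let $n\ge4$, and let the method be passive and satisfy (5). For $\gamma\ge0$, the bound $\|e\|_2\le\gamma\|w\|_2$ holds from rest for all $w\in\ell_2$ and $f\in\mathcal S_{m,L}$ if and only if some $\tau\ge0$ satisfies*
$$|\hat e|^2-\gamma^2|\hat w|^2+\tau\big(|\hat u|^2-|\hat v|^2\big)\le0\quad\text{for all }z,\hat v,\hat w. \tag{9}$$

*Proof.* For sufficiency, integrate (9) for the signals $(v_T,w)$ and use causality and the sector bound, as in Lemma 2.

Suppose that no $\tau$ exists. Consider the convex cone in $\mathbb R^2$ generated by the pairs
$$\big(|\hat e|^2-\gamma^2|\hat w|^2,\ |\hat u|^2-|\hat v|^2\big).$$
It meets the open positive quadrant, since otherwise a separating functional would give (9). The first coefficient of such a functional cannot vanish, because $\hat v=0$ and $a(z)\hat w\ne0$ make the second coordinate positive.

By Carathéodory's theorem, a sum of two generators lies in this quadrant. Place the two corresponding complex sinusoids in orthogonal planes. The resulting signals have constant norms, with $\|v^k\|<\|u^k\|$ and $\|e^k\|>\gamma\|w^k\|$. They solve the linear loop with
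$$\Gamma_k=cI+\rho\,v^k(u^k)^{\mathsf T}/\|u^k\|^2,\qquad \sup_k\|\Gamma_k-cI\|<\rho .$$
By the small-gain estimate, the solution from rest with these gains and this input differs from the sinusoidal one by an $\ell_2$ signal. It therefore has $\|e\|_{2T}>\gamma\|w\|_{2T}$ for some $T$. Truncate $w$ at $T$, and perturb it as in Step 3 of Lemma 4. Remark 1 then gives an objective that violates the bound. ∎

## V. Numerical Results

The values in this section are computed in closed form from Theorem 1, for $n\ge2$.

### A. Two Critical Step Sizes

Take $m=1$ and $L=100$, as in [1].

For $\beta=1/100$, Corollary 2 gives $\bar\alpha=1/50$ and $\omega_0=\pi/2$. At this step size, Lemma 6 produces an objective on which HB has an orbit of period four.

For $\beta=1/4$, it gives $\bar\alpha=9/850$ and $2\cos\omega_0=152/85$. This number is not an algebraic integer, so $\omega_0/\pi$ is irrational. Hence HB converges on all of $\mathcal S_{1,100}$ exactly when $\alpha\le9/850$. At the endpoint, multiplication by $(25+5i\sqrt{161})/2$ satisfies the same sector bound and sustains an oscillation. No argument based on the sector inequality alone can therefore prove convergence there.

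### B. Three Standard Tunings

Table I lists Polyak's HB tuning, Nesterov's accelerated gradient (NAG) method, and the triple momentum (TM) method. Here $\sigma=(\sqrt\kappa-1)/(\sqrt\kappa+1)$ for HB, and $\sigma=1-1/\sqrt\kappa$ for the other two. Sufficiency of the open ranges for HB and TM is due to [5].

**Table I. Exact ranges of global convergence on $\mathcal S_{m,L}$**

| Method | $(\alpha L,\beta,\eta)$ | $H(z)$ | Exact range |
|---|---|---|---|
| HB | $\big((1+\sigma)^2,\sigma^2,0\big)$ | $\dfrac{(z+\sigma)^2}{(z-\sigma)^2}$ | $\kappa<3+2\sqrt2$ |
| NAG | $\big(1,\frac{\sigma}{2-\sigma},\frac{\sigma}{2-\sigma}\big)$ | $\dfrac{z^2}{(z-\sigma)^2}$ | $\kappa<6+4\sqrt2$ |
| TM | $\big(1+\sigma,\frac{\sigma^2}{2-\sigma},\frac{\sigma^2}{(1+\sigma)(2-\sigma)}\big)$ | $\dfrac{z(z+\sigma)}{(z-\sigma)(z-\sigma^2)}$ | $\kappa\le\kappa_{\rm TM}\approx8.1776$ |

In each row, $p+mq$ and $p+Lq$ are Schur. Passivity can thus be checked on $\mathbb T$, and $\lambda$ is nonreal at every contact point. With $\varphi(\sigma)=\sigma^5+14\sigma^3+8\sigma^2+\sigma-8$, expansion gives
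$$
\begin{aligned}
\psi_{\rm HB}&=4\sigma^2\cos^2\omega+1-6\sigma^2+\sigma^4,\\
\psi_{\rm NAG}&=2\big(\sigma\cos\omega-\tfrac12\big)^2+\tfrac12-\sigma^2,\\
\psi_{\rm TM}&=2\sigma^3\Big(\cos\omega-\frac{1-\sigma^2}{4\sigma}\Big)^2-\frac{\varphi(\sigma)}8 .
\end{aligned}
$$

HB is passive exactly for $\sigma\le\sqrt2-1$, and NAG exactly for $\sigma\le1/\sqrt2$. Contact occurs only at these endpoints, at $\omega=\pm\pi/2$ and $\omega=\pm\pi/4$, respectively. Both endpoints are resonant and are therefore excluded.

The polynomial $\varphi$ is negative on $(-\infty,0]$ and increasing on $[0,\infty)$. Its only real root $\sigma_0$ lies in $(1/2,1)$. TM is passive exactly for $\sigma\le\sigma_0$, which defines $\kappa_{\rm TM}=(1-\sigma_0)^{-2}$. Contact occurs only at $\sigma_0$, at a frequency $\omega_0$ satisfying
$$\sigma_0^2+4\sigma_0\cos\omega_0-1=0 .$$
If $\omega_0/\pi$ were rational, every algebraic conjugate of $\cos\omega_0$ would be real. By this equation, every conjugate of $\sigma_0$ would then be real too. Since $\varphi$ has only one real root, $\sigma_0$ would be rational, and hence an integer because $\varphi$ is monic. This is impossible, so the endpoint is nonresonant and is included.

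## VI. Closing Remarks

On functions with sector-bounded gradients, passivity of the transformed controller is necessary for the stability of any nondegenerate channel, and strict passivity is equivalent to stability of the whole loop. Between the two, the orders of the contact points determine which channels are stable. Their multiplicative relations determine global convergence, as well as input-output stability for Lipschitz gradients.

For methods of order at most two, the classification is complete in every dimension $n\ge2$. Except for GD, necessity is not claimed when $n=1$. The convergence criterion is proved only to be sufficient when $2\le n<d$.
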